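# A Short Proof of Strong Convergence for the Inertial Viscosity Tseng Method for Monotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaewyong and Sitthithakerngkiet gave a strong convergence theorem for an inertial viscosity version of Tseng's method in real Hilbert spaces. It concerns a solvable inclusion $0\in(A+B)x$, with $A$ monotone and Lipschitz continuous and $B$ maximal monotone. It assumes that the viscosity map is a contraction, that its weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that the inertial term is $o(\alpha_n)$. (1) We give a short, self-contained proof of this theorem under the same assumptions. (2) The proof rests on one inequality for unsquared distances. It needs no preliminary boundedness argument, no recursion for squared distances, no case distinction, and none of the sequence lemmas of Xu, Maingé, or Saejung and Yotkaew. (3) We recover the application to convex minimization.

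**Keywords:** Tseng's method; inertial algorithm; viscosity approximation; monotone inclusion problem; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given monotone operators $A:H\to H$ and $B:H\to2^H$, the monotone inclusion problem asks for a point $x^*\in H$ with

$$0\in(A+B)x^*. \tag{1}$$

Martinet's proximal point algorithm [1] requires the resolvent of the sum $A+B$. The forward-backward method (see Lions and Mercier [2]) uses only $A$ and the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$, but it may diverge when $A$ is merely monotone and Lipschitz continuous.

In 2000, Tseng [3] obtained weak convergence for this class by adding a second forward step:

$$y_n=J^B_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n). \tag{2}$$

Gibali and Thong [4] obtained strong convergence by combining (2) with adaptive step sizes and with Moudafi's viscosity technique [5], which averages each iterate with the value of a contraction.

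In 2021, Kaewyong and Sitthithakerngkiet [6] added an inertial term in the style of Alvarez and Attouch [7]. Their method is Algorithm 1 below, and their main theorem [6, Theorem 1] states its strong convergence. Related inertial schemes for (1) were studied by Tan and Cho [8]. The argument in [6] has three stages:

1. The whole sequence is shown to be bounded, by induction.
2. Recursive estimates are derived for the squared distance to the limit.
3. Lemmas on real sequences, due to Xu [9] and Maingé [10], are combined with a weak compactness argument in two separate cases.

The shortest arguments we know for methods of this kind improve the last stage. A lemma of Saejung and Yotkaew [11] absorbs the two cases, and Tan and Qin [12] use it for an inertial viscosity Tseng method for variational inequalities. Recently, Sulaver [13] gave a compact treatment of a non-inertial viscosity iteration, with a scalar lemma that also allows vanishing resolvent parameters. Both proofs keep all three stages.

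We prove the theorem of [6] by a more direct route. We look only at the steps that end farther than $\varepsilon$ from the intended limit and fail to reduce the distance by a fixed multiple of $\alpha_n$. At these steps a single inequality, (10) below, shows at once that the iterates are bounded, that their residuals vanish, and that they lie in a closed half-space containing no solution. Hence there are only finitely many such steps.

Examining the indices at which the distance fails to drop is an idea of Maingé [10], also used in [11] and [14, Lemma 3.1]. Dividing the descent term by $\alpha_n$ also occurs in [13, Lemma 2.2]. Our contribution is the choice of indices (9) together with inequality (10), which make the first two stages and the sequence lemmas unnecessary.

Section 2 collects the background. Section 3 contains the proof, Section 4 treats convex minimization, and Section 5 compares the proof with the earlier ones.

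## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

**Definition 1.** *An operator $T:H\to2^H$ is **monotone** if $\langle v-v',z-z'\rangle\ge0$ whenever $v\in Tz$ and $v'\in Tz'$. It is **maximal monotone** if, in addition, it has no proper monotone extension.*

We use Banach's contraction principle and the fact that a bounded sequence in $H$ has a weakly convergent subsequence. The only other results quoted in the proof are the following textbook facts.

**Proposition 1** ([15])**.**

*(i) If $C\subset H$ is nonempty, closed and convex, then the metric projection $P_C$ is nonexpansive, and $\langle x-P_Cx,\,q-P_Cx\rangle\le0$ for all $x\in H$ and $q\in C$.*

*(ii) If $B$ is maximal monotone and $\lambda>0$, then $J^B_\lambda$ is single-valued, defined on all of $H$, and nonexpansive.*

The next lemma is a Minty-type description of the solution set. It follows from the classical maximality of $A+B$ [16], but we prove it directly.

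**Lemma 1.** *Let $A:H\to H$ be monotone and $L$-Lipschitz with $L>0$, and let $B$ be maximal monotone. Then $0\in(A+B)q$ if and only if*

$$\langle v,z-q\rangle\ge0\quad\text{for all } z\in H \text{ and } v\in(A+B)z. \tag{3}$$

*In particular, $(A+B)^{-1}(0)$ is closed and convex.*

**Proof.** A zero satisfies (3) because $A+B$ is monotone. Conversely, assume (3) and take $0<\gamma<1/L$. The contraction $z\mapsto J^B_\gamma(q-\gamma Az)$ has a fixed point $z$, which means that $v=(q-z)/\gamma\in(A+B)z$. Now (3) forces $z=q$, so $0=v\in(A+B)q$. Finally, each inequality in (3) defines a closed convex set of points $q$. □

## 3. Results

Write $\Omega=(A+B)^{-1}(0)$.

**Assumption 1.**

- **A1.** *$\Omega\neq\emptyset$.*
- **A2.** *$A:H\to H$ is monotone and $L$-Lipschitz for some $L>0$, and $B:H\to2^H$ is maximal monotone.*
- **A3.** *$f:H\to H$ is $\sigma$-Lipschitz for some $\sigma\in[0,1)$.*
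- **A4.** *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*
- **A5.** *The parameters $\theta_n\ge0$ in Algorithm 1 are chosen so that $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.*

**Remark 1.** These are the hypotheses of [6], except that we do not require $f$ to be a gradient $\nabla h$ or $\theta_n$ to be less than $1$. Condition A5 is Remark 1(1) of [6], which is imposed there in the initialization of the algorithm. It holds, for example, if $\theta_n$ is chosen at step $n$ so that $\theta_n\|x_n-x_{n-1}\|\le\alpha_n^2$.

---

**Algorithm 1** ([6]) The inertial viscosity Tseng method

**Initialization:** Take $\lambda_1>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$.

**Iterative Step:** For $n\ge1$, set

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=J^B_{\lambda_n}(w_n-\lambda_nAw_n),\\
s_n&=y_n-\lambda_n(Ay_n-Aw_n),\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)s_n,
\end{aligned}$$

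and

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\ \dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\}&\text{if }Aw_n\ne Ay_n,\\[2mm] \lambda_n&\text{otherwise.}\end{cases} \tag{4}$$

---

We first prove the standard properties of Tseng's step [3,4], in the form used by Solodov and Svaiter [17].

**Lemma 2.** *Assume A2, and fix $p\in\Omega$ and $\kappa\in(\mu,1)$. Then $\inf_n\lambda_n>0$, and for all large $n$,*

$$v_n:=(w_n-s_n)/\lambda_n\in(A+B)y_n, \tag{5}$$

$$\|s_n-y_n\|\le\kappa\|w_n-y_n\|, \tag{6}$$

$$(1-\kappa^2)\|w_n-y_n\|^2\le\|w_n-p\|^2-\|s_n-p\|^2. \tag{7}$$

**Proof.** The definition of $y_n$ says that $(w_n-y_n)/\lambda_n-Aw_n\in By_n$. Adding $Ay_n$ gives (5).

By (4), $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. Also by (4), $\|s_n-y_n\|\le\mu(\lambda_n/\lambda_{n+1})\|w_n-y_n\|$. This gives (6).

Expanding both squares about $y_n$, we have

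$$\|w_n-p\|^2-\|s_n-p\|^2=\|w_n-y_n\|^2-\|s_n-y_n\|^2+2\lambda_n\langle v_n,y_n-p\rangle.$$

The last term is nonnegative by (5) and monotonicity, so (6) gives (7). □

**Theorem 1** ([6, Theorem 1])**.** *Under Assumption 1, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

**Proof.** By A1, Lemma 1 and Proposition 1(i), $P_\Omega f$ is a well-defined contraction. Let $p$ be its fixed point, and put $u=f(p)-p$ and $d_n=\|x_n-p\|$. Then

$$\langle u,q-p\rangle\le0\quad\text{for all }q\in\Omega. \tag{8}$$

**Step 1.** Fix $\varepsilon>0$, put $c=(1-\sigma)\varepsilon/3$, and let

$$N=\big\{n:\ d_{n+1}>\max\{\varepsilon,\ d_n-c\alpha_n\}\big\}. \tag{9}$$

It suffices to show that $N$ is finite. Indeed, every sufficiently late step then has $d_{n+1}\le\varepsilon$ or $d_{n+1}\le d_n-c\alpha_n$. Since $\sum\alpha_n=\infty$, the second alternative cannot hold at all of these steps. So $d_n$ enters $[0,\varepsilon]$, and neither alternative lets it leave.

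Suppose that $N$ is infinite. After discarding finitely many indices, we may assume on $N$ that (5)–(7) hold and, by A5, that $\|w_n-x_n\|\le c\alpha_n$. From now on, $n$ runs through $N$ only.

**Step 2.** Put $r_n=d_{n+1}+2c\alpha_n$. By (9), both $x_n$ and $w_n$ lie within distance $r_n$ of $p$, and by (7) so does $s_n$. Thus $g_n:=r_n-\|s_n-p\|\ge0$. Take the inner product of

$$x_{n+1}-p=\alpha_nu+\alpha_n\big(f(x_n)-f(p)\big)+(1-\alpha_n)(s_n-p)$$

with the unit vector $e_n=(x_{n+1}-p)/d_{n+1}$. The Cauchy–Schwarz inequality gives

$$r_n-2c\alpha_n\le\alpha_n\langle u,e_n\rangle+\alpha_n\sigma r_n+(1-\alpha_n)(r_n-g_n),$$

that is,

$$\boxed{\ (1-\sigma)\,r_n+\frac{1-\alpha_n}{\alpha_n}\,g_n\ \le\ \langle u,e_n\rangle+2c.\ } \tag{10}$$

Both terms on the left are nonnegative, and the right side is at most $\|u\|+2c$. Hence $r_n$ is bounded and, as $\alpha_n\to0$, we have $g_n\to0$. Since $(1-\sigma)r_n>(1-\sigma)\varepsilon=3c$, inequality (10) also gives $\langle u,e_n\rangle>c$. Therefore

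$$\langle u,x_{n+1}-p\rangle>c\varepsilon. \tag{11}$$

**Step 3.** By (7),

$$(1-\kappa^2)\|w_n-y_n\|^2\le r_n^2-(r_n-g_n)^2\le2r_ng_n\to0.$$

Hence $s_n-y_n\to0$ by (6), and $v_n\to0$ because $\inf_n\lambda_n>0$. Since $r_n$ is bounded, so are $x_n$, $f(x_n)$ and $s_n$. Thus $x_{n+1}-s_n=\alpha_n(f(x_n)-s_n)\to0$. Along a subsequence, $s_n$, $y_n$ and $x_{n+1}$ therefore converge weakly to the same point $q$.

For any $z\in H$ and $v\in(A+B)z$, monotonicity and (5) give $\langle v-v_n,z-y_n\rangle\ge0$. Since $v_n\to0$ and $y_n\rightharpoonup q$, we obtain $\langle v,z-q\rangle\ge0$. So $q\in\Omega$ by Lemma 1. But (11) gives $\langle u,q-p\rangle\ge c\varepsilon>0$, which contradicts (8). □

**Remark 2.** Remark 1 of [6] is worded as an observation, but A5 must be assumed: it cannot be replaced by $\theta_n\in[0,1)$. Take $H=\mathbb R$, $A=B=f=0$ and $x_1\neq0$, so that $p=0$. For $k=2,3,\dots$, choose the parameters in two blocks.

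- First take $k$ steps with $\theta_n=0$ and $\alpha_n=1/k$. Starting from a nonzero point, this block ends with two distinct iterates.
- From there, the values $\theta_n=1$, $\alpha_n=0$ would produce a nonconstant arithmetic progression, which lies outside $[-1,1]$ after finitely many steps. By continuity, the same happens for some $\theta_n\in(0,1)$ and $\alpha_n\in(0,1/k)$. Use these as the second block.

Then A1–A4 hold, but $|x_n|>1$ infinitely often.

## 4. Applications

Let $F:H\to\mathbb R$ be convex and differentiable with Lipschitz gradient, and let $G:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Consider the problem

$$\min_{x\in H}\ F(x)+G(x). \tag{12}$$

The following result contains [6, Theorem 2].

**Theorem 2.** *Suppose that the set $S$ of minimizers of (12) is nonempty and that A3–A5 hold. Then the iterates of Algorithm 1 with $A=\nabla F$ and $B=\partial G$ converge strongly to the unique point $p$ with $p=P_Sf(p)$.*

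**Proof.** By standard convex analysis [15], $\nabla F$ is monotone, $\partial G$ is maximal monotone, and $\partial(F+G)=\nabla F+\partial G$. Hence $\Omega=S$, and Theorem 1 applies. □

The image restoration model of [6] is the case $H=\mathbb R^m$, $F(x)=\frac12\|Mx-b\|_2^2$ and $G(x)=\tau\|x\|_1$, where $M$ is the blur matrix, $b$ is the observed image and $\tau>0$. Here $S\ne\emptyset$ because the objective is continuous and coercive.

## 5. Conclusions

We have reproved the theorem of Kaewyong and Sitthithakerngkiet under its original hypotheses, including the step-size and descent estimates that [6] quotes from [4]. The table compares our argument with that of [6] and with the closest proofs for related iterations. All four use a one-step descent estimate and weak compactness.

| | Boundedness of the whole sequence | Recursive estimates for $\lVert x_{n+1}-p\rVert^2$ | Argument on real sequences |
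|---|---|---|---|
| [6] | by induction | two | lemmas of Xu and Maingé, in two cases |
| [12] | by induction | two | lemma of Saejung and Yotkaew |
| [13] | by induction | one | Lemma 2.2 of [13] |
| This paper | not needed | none | the observation after (9) |

The saving comes from keeping the distances unsquared. The inertial term then costs only a triangle inequality. Moreover, the right side of (10) is bounded before anything is known about the iterates, so boundedness follows from the same inequality that yields the contradiction.
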